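# Recovering Irreducible Structure from the Sparsity of Transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

Meta-sequential prediction extracts disentangled factors by choosing a basis that minimizes the average of a graph-Laplacian loss over the latent transition matrices. This loss examines one matrix at a time and vanishes on every permutation matrix, so nothing in it asks different transitions to share their blocks. We ask whether its minimizers are simultaneous block-diagonalizations at all. For orthogonal changes of basis and Haar-distributed transitions, we settle the question for compact commutative Lie groups: the answer is yes for every representation if and only if the group is connected. For any compact connected Lie group, we prove that the loss is at least $1-2/\pi$ per non-invariant dimension, with equality only for a decomposition into plane rotations and fixed lines. The excess loss controls the off-block entries linearly, with an absolute constant. The main tool is a sharp uncertainty principle: in every orthonormal basis, a compact connected group without fixed vectors spreads each unit vector to a mean $\ell^1$ norm of at least $4/\pi$.

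## 1 Introduction

A learned group representation becomes interpretable once it is split into irreducible pieces. Miyato, Koyama and Fukumizu [1] showed experimentally that such pieces can be obtained without supervision. Their method, meta-sequential prediction (MSP), assigns a transition matrix to each sequence. It then searches for one basis that minimizes the average of a loss $\mathcal L_{\rm bd}$, the trace norm of a graph Laplacian built from each matrix. The resulting blocks correspond to factors such as hue and orientation.

However, the justification of this last step has two gaps. The trace norm is only a surrogate for the rank of the Laplacian, which is the quantity that counts blocks. More seriously, $\mathcal L_{\rm bd}$ is unchanged when rows and columns are permuted independently. It cannot tell whether the blocks lie on the diagonal, or whether two sequences put them in the same place. A shift by a whole number of pixels, for instance, has zero loss in the pixel basis and generally has positive loss in the Fourier basis.

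This paper shows that the connectedness of the group closes both gaps. A connected group must pass through non-sparse matrices on its way from one permutation to another, and we determine exactly how small the average cost of this passage can be. For tori, the setting of the theory in [1], it follows that the minimizers over orthogonal bases are precisely the irreducible decompositions (Section 3). No assumption on frequencies or multiplicities is needed. We will also show that the conclusion fails for every disconnected group, and that averaging before applying the loss restores it for all compact Lie groups (Section 4).

## 2 Related works

The theory in [1] concerns the equivariance of the encoder and does not analyze the minimizers of $\mathcal L_{\rm bd}$. The subsequent Neural Fourier Transform [2] studies the existence and uniqueness of equivariant features and leaves the change of basis to an existing algorithm. Cohen and Welling [3] build the $2\times2$ blocks into their model. To our knowledge, no recovery guarantee for $\mathcal L_{\rm bd}$ was known, even for the circle.

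**Simultaneous block-diagonalization.** Algebraic methods with guarantees solve linear equations that couple all the matrices [4, 5, 6]. Whether a diagonalization criterion finds blocks on its own has been studied for the sum of squared off-diagonal entries [7, 8]. Unlike $\mathcal L_{\rm bd}$, that criterion knows where the diagonal is. Carmichael [9] penalizes a prescribed number of small Laplacian eigenvalues of a single matrix. The loss studied here is given neither the number of blocks nor their positions.

**Uncertainty principles, product sets and packing.** The usual uncertainty principles on groups compare a function with its Fourier transform [10, 11], whereas ours concerns an orbit in an arbitrary basis. Tao [12] derived the Cauchy–Davenport inequality from an uncertainty principle. We go in the opposite direction, starting from Kemperman's product-set inequality [13] (see [14] for its history). We also borrow Lueker's dual feasible functions [15] and the perfect packing of uniform distributions [16, 17] from the theory of bin packing. Lemma A.3 is a form of that known result.

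## 3 Irreducible decomposition from the Laplacian loss

**Transition structure.** Let $\mathcal G$ be a compact Lie group with Haar probability measure $\mu$, and let $\mathbb E$ denote the average over $g\sim\mu$. We assume that training has produced a continuous representation $M:\mathcal G\to O(a)$. Orthogonality can always be arranged, without labels, by conjugating with $(\mathbb E M_g^{\rm T}M_g)^{1/2}$. We write $a_0$ for the dimension of the space of fixed vectors.

For $U\in O(a)$, put $V_g=UM_gU^{\rm T}$. Let $\mathcal U$ be the set of those $U$ for which the coordinates can be partitioned into blocks, each spanning an irreducible invariant subspace of $V$. It is nonempty by complete reducibility.

**The loss.** For a matrix $V$, let $|V|$ be its entrywise absolute value, let $A=|V||V|^{\rm T}$, and let $D$ be the diagonal matrix of row sums of $A$. The loss of [1, Section 3.3 and Appendix E] is
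$$
\mathcal L_{\rm bd}(V)=\|I-D^{-1/2}AD^{-1/2}\|_{\rm trace},\qquad \mathcal L(U)=\mathbb E\,\mathcal L_{\rm bd}(V_g).
$$
It is additive over diagonal blocks. A plane rotation by $\theta$ has loss
$$
2-\frac{2}{1+|\sin2\theta|}, \tag{1}
$$
whose mean over $\theta$ is $2\kappa$, where $\kappa:=1-2/\pi$.

### 3.1 Minimizers for connected groups

Can another basis beat $\mathcal U$? For individual transitions it can. Let the circle rotate $\mathbb R^3$ about $(1,1,1)$. The rotation by $2\pi/3$ is a permutation matrix and has loss $0$, while its loss after block-diagonalization is $4\sqrt3-6$. Our main result says that such gains are always outweighed at other group elements.

**Proposition 3.1.** *If $\mathcal G$ is connected, then every $U\in O(a)$ satisfies*
$$
\mathcal L(U)\ge\kappa\,(a-a_0).
$$
*Equality holds if and only if the matrices $M_g$ commute and $U\in\mathcal U$. In particular, if $\mathcal G$ is a torus, the set of minimizers of $\mathcal L$ is $\mathcal U$.*

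Thus the minimum value also tells us whether the transitions commute.

### 3.2 An uncertainty principle for orbits

For a unit vector $x$, define the truncated angle to the nearest coordinate axis by
$$
R(x)=\min\{\arccos\|x\|_\infty,\ \pi/4\}.
$$
Under rotations of the plane, $R$ is uniform on $[0,\pi/4]$. It turns out that no connected group without fixed vectors stays closer to the axes, in the following sense.

**Proposition 3.2.** *Suppose that $\mathcal G$ is connected and $a_0=0$. For every unit vector $v$ and every continuous, convex, nonincreasing $\varphi$ on $[0,\pi/4]$,*
$$
\mathbb E\,\varphi(R(V_gv))\le\frac4\pi\int_0^{\pi/4}\varphi(r)\,dr. \tag{2}
$$
*In particular, $\mathbb E\|V_gv\|_1\ge4/\pi$ and $\mathbb E\|V_gv\|_1^{-2}\le2/\pi$. The action of $SO(2)$ on $\mathbb R^2$ attains all these bounds.*

The proof shows that the distribution function $F$ of $R$ satisfies $\sum_kF(r_k)\le1$ whenever $\sum_kr_k<\pi/4$. This is the condition for $F$ to be dual feasible for bins of size $\pi/4$.

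### 3.3 Near-minimizers and finitely many sequences

Let $\varepsilon(U)=\mathcal L(U)-\kappa(a-a_0)$, and let $P_B$ be the projection onto the coordinates in $B$. Throughout, $C$ and the constants in $O(\cdot)$ are absolute.

**Proposition 3.3.** *If $\mathcal G$ is connected, then for every $U\in O(a)$ there is a partition of the coordinates into blocks of size at most two such that*
$$
\sum_{j=1}^a\ \sup_{g\in\mathcal G}\ \|(I-P_{B(j)})V_ge_j\|_2\le C\,\varepsilon(U), \tag{3}
$$
*where $B(j)$ is the block containing $j$.*

An average loss therefore controls the worst transition, with no dependence on $a$, $\mathcal G$ or the frequencies. Because the control is linear, a large enough sample does not move the minimizers at all.

**Proposition 3.4.** *Let $\mathcal G$ be a torus, let $0<\beta<1$, and let $g_1,\dots,g_N$ be independent Haar samples with $N\ge Ca^{15}\log(2/\beta)$. With probability at least $1-\beta$, the set of minimizers of $\frac1N\sum_n\mathcal L_{\rm bd}(UM_{g_n}U^{\rm T})$ over $O(a)$ is exactly $\mathcal U$.*

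We have not tried to optimize the exponent.

## 4 Extension to other groups

### 4.1 Disconnected groups and finite grids

Some datasets in [1] vary their factors on finite grids. On a cyclic grid, the pixel basis can win.

**Proposition 4.1.**

1. *If $\mathcal G$ is disconnected, it has a reducible representation for which some minimizer of $\mathcal L$ has no nontrivial common block structure. For the regular representation of $\mathbb Z_n$ with $n=3$ or $n\ge5$, no minimizer belongs to $\mathcal U$.*
2. *If $\mathcal G=\mathbb Z_p$ with $p$ an odd prime, every $U\in\mathcal U$ satisfies $\mathcal L(U)-\min\mathcal L\le a^2/(2p)$. For the regular representation, where $a=p$, this difference is $(\kappa-o(1))a$ as $p\to\infty$.*

Together with Proposition 3.1, this answers our question for commutative groups: **the minimizers are the irreducible decompositions, for every representation, if and only if the group is connected.**

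### 4.2 Averaging before applying the loss

The failure on grids arises because each matrix is scored separately. It disappears if we apply the same loss once, to the pooled matrix $\bar V_{ij}=\mathbb E[(V_g)_{ij}^2]$.

**Proposition 4.2.** *Let $\mathcal G$ be any compact Lie group, and let $b$ be the number of real irreducible summands of $M$, counted with multiplicity. Then $\mathcal L_{\rm bd}(\bar V)\ge a-b$, with equality if and only if $U\in\mathcal U$.*

## 5 Discussion & Limitations

**How much of the practical procedure is covered?** We assume an exact representation and study global minimizers and near-minimizers, not the convergence of gradient descent. We also restrict $U$ to be orthogonal. The objective in [1] is written for invertible $U$, and we do not know whether Proposition 3.1 extends to that class. Some assumption on the law of $g$ is necessary, because a law on the circle can concentrate near a grid. The MNIST rotation angles in [1] are uniform on $[-\pi/2,\pi/2)$, and they become Haar-distributed when the transitions are squared.

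**Towards non-commutative groups.** Propositions 3.1–3.3 hold for groups such as $SO(3)$. When the transitions do not commute, however, the lower bound is not attained, and we have not determined the minimizers of the original loss. The pooled loss of Proposition 4.2 does cover this case.

# Appendix

## A Formal statements and proofs

For unit vectors, $\angle(x,y)=\arccos|\langle x,y\rangle|$ is a metric on lines, and every $V_g$ preserves it. We call a unit vector $w$ *trapped* if there is an index $i$ with $\angle(V_gw,e_i)<\pi/4$ for all $g$. If $w=e_j$, taking $g$ to be the identity shows that $i=j$.

We write $\tau(x)$ for the Euclidean norm of $x$ after deleting two coordinates of largest absolute value. Unmarked matrix norms are operator norms. Finally, we put
$$
\phi(r)=\frac1{1+\sin2r}=\tfrac12\sec^2(\pi/4-r).
$$
On $[0,\pi/4]$, this function is convex, decreases from $1$ to $1/2$, and has mean $2/\pi$.

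We use **Kemperman's inequality** [13]: if $\mathcal G$ is compact and connected and $S,T\subset\mathcal G$ are nonempty and compact, then $\mu(ST)\ge\min\{1,\mu(S)+\mu(T)\}$.

### A.1 The uncertainty principle

To allow fixed vectors later, we prove a more general form of Proposition 3.2.

**Proposition A.1.** *Let $\mathcal G$ be connected and let $v$ be a unit vector. Inequality (2) holds if either (a) $a_0=0$, or (b) $v$ is a coordinate vector that is not trapped.*

We prepare three lemmas. For $0\le r<\pi/4$, let $F(r)=\mu\{g:R(V_gv)\le r\}$.

**Lemma A.2.** *Under (a) or (b), if $r_1,\dots,r_n\ge0$ and $\sum_kr_k<\pi/4$, then $\sum_kF(r_k)\le1$.*

*Proof.* The compact sets $S_i(r)=\{g:\angle(V_gv,e_i)\le r\}$ are disjoint for distinct $i$, and $F(r)=\sum_i\mu(S_i(r))$. Assume that $r_1$ is the largest radius, and let $J=\{i:S_i(r_1)\ne\emptyset\}$. We may assume $J\neq\emptyset$. The numbers
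$$
m_i=\sum_{k\ge2}\mu(S_i(r_k))
$$
vanish outside $J$. Choose $l\in J$ that maximizes $m_l$.

Let $E_1,\dots,E_q$ be the nonempty members of the list $S_l(r_2),\dots,S_l(r_n)$, and form the alternating product
$$
K=E_1^{-1}E_2E_3^{-1}\cdots,
$$
which is the trivial subgroup if $q=0$. Put $w=v$ if $q$ is even, and $w=e_l$ if $q$ is odd.

An element of $S_l(r)$ carries $v$ to within $r$ of $e_l$, and its inverse carries $e_l$ to within $r$ of $v$. By the triangle inequality, $\angle(V_hw,v)\le r_2+\dots+r_n$ for all $h\in K$. Hence
$$
S_i(r_1)K\subset\{g:\angle(V_gw,e_i)<\pi/4\}\qquad(i\in J). \tag{4}
$$
In particular, these product sets are pairwise disjoint.

We claim that $w$ is not trapped. In case (a), if $w$ were trapped near $e_i$, then $\langle V_gw,e_i\rangle$ would have constant sign by connectedness. So $\mathbb EV_gw$ would be a nonzero fixed vector. In case (b), we only need to consider $w=e_l\ne v$. If $e_l$ were trapped, any $g\in S_l(r_1)$ would give
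$$
\pi/2=\angle(V_gv,V_ge_l)\le r_1+\pi/4<\pi/2.
$$

By the claim and (4), each $S_i(r_1)K$ is a proper compact subset of $\mathcal G$, so its measure is less than $1$. Repeated use of Kemperman's inequality now gives
$$
\mu(S_i(r_1)K)\ge\mu(S_i(r_1))+m_l\ge\mu(S_i(r_1))+m_i.
$$
Summing over $i\in J$ and using disjointness proves the lemma. ∎

**Lemma A.3** (cf. [15, 16, 17]). *Let $H:[0,L)\to\mathbb R$ be bounded and nondecreasing, with $\sum_kH(r_k)\le1$ whenever $\sum_kr_k<L$. Then $\int_0^tH\le t^2/(2L)$ for $0<t\le L$.*

*Proof.* Rescale so that $L=1$. Replacing $H$ by its left limit changes no integral, and the hypothesis then holds for positive $r_k$ with sum exactly $1$.

If $X$ is uniform on $[-1,1]$, then so is every entry of the tuples
$$
(X,-X),\qquad (X,\ X-\operatorname{sgn}X,\ \operatorname{sgn}X-2X),
$$
and each tuple sums to zero. Let $n\ge2$ and $0<h\le1/n$. By concatenating and rescaling such tuples, we obtain $n$ variables that are uniform on $[1/n-h,1/n+h]$ and sum to $1$. The mean of $H$ on this interval is therefore at most $1/n$, which is the mean of $r$.

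Given $t$, choose $n\ge2$ with $1/n<t\le1/(n-1)$, and put $t'=2/n-t\in[0,1/n)$. We have just shown that $\int_{t'}^tH\le\int_{t'}^tr\,dr$. If $t'>0$, repeat with $t'$ in place of $t$. The integer $n$ increases at each step, so the endpoints reach or tend to $0$. Adding the inequalities proves the claim. ∎

**Lemma A.4.** *For a unit vector $x$, with $R=R(x)$ and $\tau=\tau(x)$,*
$$
\|x\|_1\ge\cos R+\sin R+\tau/6,\qquad \|x\|_1^{-2}\le\phi(R)-\tau/12.
$$

*Proof.* Suppose first that $\|x\|_\infty\ge1/\sqrt2$. Delete a largest coordinate to obtain $y$, and put $s=\|y\|_\infty$. Then $\|x\|_1=\cos R+\|y\|_1$ and $\|y\|_2=\sin R=\sqrt{s^2+\tau^2}$. If $\tau\le s$, then $\|y\|_1\ge s+\tau\ge\|y\|_2+\tau/2$. If $\tau>s$, then $\|y\|_1\ge\|y\|_2^2/s\ge\sqrt2\|y\|_2\ge\|y\|_2+0.4\tau$.

Suppose next that $\|x\|_\infty<1/\sqrt2$, so that $R=\pi/4$. Delete two largest coordinates to obtain $z$. Since $\|z\|_\infty\le1/\sqrt3$, we have $\tau^2\le\|z\|_1/\sqrt3$. Thus
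$$
\|x\|_1\ge\sqrt2(1-\tau^2)+\|z\|_1\ge\sqrt2+(1-\sqrt{2/3})\|z\|_1\ge\sqrt2+\tau/6.
$$

The second inequality follows from the first by the mean value theorem, because $(\sqrt2+1/6)^3<4$. ∎

*Proof of Propositions A.1 and 3.2.* Put $L=\pi/4$. The function $-\varphi'$ is nonnegative and nonincreasing, so it is almost everywhere a nonnegative mixture of indicators of intervals $[0,t]$. Lemmas A.2 and A.3 give
$$
\mathbb E\varphi(R)=\varphi(L)+\int_0^L(-\varphi')F\le\varphi(L)+\int_0^L(-\varphi'(r))\frac rL\,dr=\frac1L\int_0^L\varphi .
$$
For the two norm bounds, take $\varphi=-(\cos+\sin)$ and $\varphi=\phi$, and apply Lemma A.4. ∎

### A.2 The minimum and its stability

We first compare the Laplacian loss with the $\ell^1$ norms of the columns.

**Lemma A.5.** *For any compact $\mathcal G$, we have $\mathcal L(U)\ge a-\sum_j\mathbb E\|V_ge_j\|_1^{-2}$.*

*Proof.* Let $V$ be orthogonal, with row $\ell^1$ norms $r_i$ and column $\ell^1$ norms $c_j$. The normalized Laplacian is positive semidefinite and $A_{ii}=1$, so
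$$
\mathcal L_{\rm bd}(V)=a-\sum_iD_{ii}^{-1},\qquad D_{ii}=\sum_j|V_{ij}|c_j. \tag{5}
$$
By Cauchy–Schwarz, $r_i^2\le D_{ii}\sum_j|V_{ij}|/c_j$. Combining this with the AM–GM inequality,
$$
\sum_iD_{ii}^{-1}\le\sum_{i,j}\frac{|V_{ij}|}{r_i^2c_j}\le\sum_{i,j}|V_{ij}|\Big(\frac2{3r_i^3}+\frac1{3c_j^3}\Big)=\frac23\sum_ir_i^{-2}+\frac13\sum_jc_j^{-2}.
$$
The rows of $V_g$ are the columns of $V_{g^{-1}}$, so the last two sums have the same mean. ∎

The matrix $\mathbb EV_g$ is the orthogonal projection onto the fixed vectors. Its diagonal entries $f_j$ are nonnegative and sum to $a_0$. Define
$$
\delta_j=\frac2\pi+\kappa f_j-\mathbb E\|V_ge_j\|_1^{-2}.
$$
Lemma A.5 then reads
$$
\varepsilon(U)\ge\sum_j\delta_j. \tag{6}
$$
For a set $B$ of coordinates, we measure its failure to be invariant by $\lambda(B)=\sup_g\|(I-P_B)V_gP_B\|$.

**Lemma A.6.** *Let $\mathcal G$ be connected. If $e_j$ is trapped, then $\lambda(\{j\})\le6\delta_j$. Otherwise,*
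$$
\mathbb E\,\tau(V_ge_j)\le12\delta_j,\qquad \mathbb E\,\phi(R(V_ge_j))\ge2/\pi-\delta_j. \tag{7}
$$
*In both cases $\delta_j\ge0$.*

*Proof.* If $e_j$ is not trapped, (7) follows from Proposition A.1(b), Lemma A.4 and $f_j\ge0$.

Suppose that $e_j$ is trapped, and put $R_g=R(V_ge_j)=\angle(V_ge_j,e_j)$. By connectedness, $(V_g)_{jj}=\cos R_g$. On $[0,\pi/4]$, we have $1-\phi(r)\ge2r/\pi$ by convexity, and $1-\cos r\le\pi r/8$. Hence
$$
\delta_j\ge\mathbb E\big[1-\phi(R_g)-\kappa(1-\cos R_g)\big]\ge\Big(\frac2\pi-\frac{\kappa\pi}8\Big)\mathbb ER_g\ge\frac13\mathbb ER_g.
$$
Averaging the triangle inequality $R_h\le R_g+R_{hg}$ over $g$ gives $R_h\le6\delta_j$ for every $h$. Finally, $\lambda(\{j\})=\sup_h\sin R_h$. ∎

By (7), an untrapped orbit with small $\delta_j$ is usually close to some coordinate plane. The next lemma shows that it stays close to a single one.

**Lemma A.7.** *There is an absolute $c_0>0$ with the following property. If $\mathcal G$ is connected, $e_j$ is not trapped and $\delta_j\le c_0$, then some two-element set $B\ni j$ satisfies $\lambda(B)\le C\delta_j$.*

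*Proof.* Put $v=e_j$. Take any $\eta$ with $1440\delta_j<\eta\le\eta_0$, where $\eta_0$ is a sufficiently small absolute constant. By (7), Markov's inequality and the invariance of $\mu$, each $y$ in the orbit of $v$ satisfies
$$
\mu\{g:\tau(V_gy)>\eta\}<1/120. \tag{8}
$$

*Step 1: two separated ranges of angles.* Let
$$
\Omega_1=\{g:1/60<R(V_gv)\le\pi/9\},\qquad\Omega_2=\{g:R(V_gv)>0.39\}.
$$
Lemma A.2 with equal radii gives $F(0.39)\le1/2$ and $F(1/60)\le1/40$. By (7),
$$
2/\pi-\delta_j\le\phi(\pi/9)+F(\pi/9)/2.
$$
Since $2/\pi-\phi(\pi/9)>0.027$, we get $F(\pi/9)\ge1/20$ when $c_0\le0.002$. Both $\Omega_1$ and $\Omega_2$ therefore have measure at least $1/40$.

*Step 2: a candidate plane.* The orbit is connected and $v$ is not trapped, so the orbit contains a point $w$ with $\angle(v,w)=1/200$. Let $\Pi$ be the orthogonal projection onto $\operatorname{span}(v,w)$.

Fix any orbit point $z$. By (8), each of $\Omega_1$ and $\Omega_2$ contains an element $g$ with
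$$
\tau(V_gv),\ \tau(V_gw),\ \tau(V_gz)\le\eta.
$$
For either element, let $B$ index the two largest coordinates of $x=V_gv$. These have absolute value at least $\sqrt{\sin^2(1/60)-\eta^2}\ge0.016$, and all the others have absolute value at most $\eta$. The vector $V_gw$ is within $0.005$ of $\pm x$, so its two largest coordinates are also indexed by $B$. Both $V_gv$ and $V_gw$ thus lie within $\eta$ of the range of $P_B$. Since the angle between them is a fixed constant,
$$
\|V_g\Pi V_g^{\rm T}-P_B\|=O(\eta). \tag{9}
$$

*Step 3: the orbit cannot leave the plane.* Suppose that $C_1\eta<\|(I-\Pi)z\|_2\le1/2$, where $C_1$ is a large absolute constant. Put $u=\Pi z/\|\Pi z\|_2$ and $\gamma=\langle u,v\rangle^2$.

For either element $g$ of Step 2, (9) gives $\|(I-P_B)V_gz\|_2>\eta$. As $\tau(V_gz)\le\eta$, the set $B$ does not index the two largest coordinates of $V_gz$. So one of the coordinates of $V_gz$ in $B$ has absolute value at most $\eta$. By (9), $P_BV_gz=V_g\Pi z+O(\eta)$, and hence $V_gu=\pm e_i+O(\eta)$ for the other index $i\in B$.

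The squares of the two coordinates of $V_gv$ in $B$ are therefore $\gamma+O(\eta)$ and $1-\gamma+O(\eta)$. Consequently,
$$
\|V_gv\|_\infty^2=\max\{\gamma,1-\gamma\}+O(\eta).
$$
The left side is at least $\cos^2(\pi/9)$ on $\Omega_1$ and at most $\cos^2(0.39)$ on $\Omega_2$, while $\gamma$ does not depend on $g$. Since $\pi/9<0.39$, this is a contradiction for small $\eta_0$.

The continuous function $z\mapsto\|(I-\Pi)z\|_2$ thus omits $(C_1\eta,1/2]$ on the connected orbit, and it vanishes at $v$. It is therefore at most $C_1\eta$ on the whole orbit. Applying this to $V_hv$ and $V_hw$ gives $\|V_h\Pi V_h^{\rm T}-\Pi\|=O(\eta)$ for all $h$.

Any one instance of (9) now yields $\|\Pi-P_B\|=O(\eta)$. Hence $j\in B$ and $\lambda(B)=O(\eta)$. There are finitely many sets $B$, so we may let $\eta$ decrease to $1440\delta_j$. ∎

*Proof of Proposition 3.3.* Call $j$ good if $\delta_j\le c_0$. For each good $j$, Lemmas A.6 and A.7 provide a set $B_j\ni j$ with $\lambda(B_j)\le C\delta_j$. It is a singleton if $e_j$ is trapped and a pair otherwise. After decreasing $c_0$, we have $\lambda(B_j)\le1/10$.

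Suppose that $B_j=\{j,k\}$ is a pair. Since $e_j$ is not trapped, some $g$ has $(V_g)_{jj}^2\le1/2$, and then
$$
(V_g)_{kj}^2=(V_{g^{-1}})_{jk}^2\ge0.49.
$$
Every set $B$ with $\lambda(B)\le1/10$ must therefore contain both or neither of $j$ and $k$. It follows that any two of the sets $B_j$ are equal or disjoint.

Complete these sets to a partition by adding singletons. A good $j$ contributes at most $C\delta_j$ to the left side of (3), and any other $j$ contributes at most $1\le\delta_j/c_0$. Now apply (6). ∎

*Proof of Proposition 3.1.* The lower bound follows from (6) and Lemma A.6.

If $\varepsilon(U)=0$, Proposition 3.3 gives common blocks of size at most two. By connectedness, each block is either trivial or a homomorphism onto $SO(2)$. Hence the matrices commute. Splitting the trivial blocks into singletons shows that $U\in\mathcal U$.

Conversely, if the matrices commute and $U\in\mathcal U$, all blocks have size at most two. There are $(a-a_0)/2$ nontrivial blocks, and each is a rotation by a uniformly distributed angle. By (1), $\mathcal L(U)=\kappa(a-a_0)$. ∎

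### A.3 Finitely many sequences

We use two standard facts.

- A class of sets with $k$ real parameters, whose membership test uses at most $t$ arithmetic operations and comparisons, has VC dimension $O(kt)$ [18].
- Consider functions bounded by $K$ whose subgraphs have VC dimension $d$. With probability at least $1-\beta$, all their empirical means are within $CK\sqrt{(d+\log(1/\beta))/N}$ of their expectations. This follows from [19, Theorems 2.6.7 and 2.14.1] and the bounded differences inequality.

*Proof of Proposition 3.4.* We first show that
$$
\operatorname{dist}(U,\mathcal U)\le C_2a^2\varepsilon(U) \tag{10}
$$
for an absolute $C_2$, using an averaging argument in the manner of [4].

Let $\theta$ be the left side of (3), and let $P_1,P_2,\dots$ be the projections onto its blocks. Since $O(a)$ has diameter $2$, we may assume $a^2\theta\le1/16$. Put
$$
H=\sum_kkP_k,\qquad\bar H=\mathbb E\,V_gHV_g^{\rm T}.
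$$
The off-block part of each $V_g$ has norm at most $\theta$, so $\|\bar H-H\|\le2a\theta$.

Let $\bar P_k$ be the spectral projection of $\bar H$ for $(k-\frac12,k+\frac12)$. It commutes with all $V_g$, and the resolvent formula on the circle $|z-k|=\frac12$ gives $\|\bar P_k-P_k\|\le8a\theta$. The matrix $Z=\sum_kP_k\bar P_k$ satisfies $Z\bar P_k=P_kZ$ and $\|Z-I\|\le8a^2\theta$. Its orthogonal polar factor $Q$ therefore satisfies $Q\bar P_k=P_kQ$ and $\|Q-I\|\le16a^2\theta$. The basis $QU$ has exact common blocks of size at most two, so $QU\in\mathcal U$. Together with (3), this proves (10).

Next, on $O(a)$ each entry of $A$ is $2$-Lipschitz in $V$, and $D_{ii}\ge1$. By (5), $\mathcal L_{\rm bd}$ is $2a^2$-Lipschitz. For $U\ne U'$, the functions
$$
g\longmapsto\frac{\mathcal L_{\rm bd}(UM_gU^{\rm T})-\mathcal L_{\rm bd}(U'M_gU'^{\rm T})}{\max_{i,j}|U_{ij}-U'_{ij}|}
$$
are thus bounded by $4a^3$. They have $2a^2$ parameters and are computed from $M_g$ in $O(a^3)$ operations, so their subgraphs have VC dimension $O(a^5)$.

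Let $\hat{\mathcal L}$ be the empirical loss. For the stated $N$, with probability at least $1-\beta$,
$$
\big|(\hat{\mathcal L}-\mathcal L)(U)-(\hat{\mathcal L}-\mathcal L)(U')\big|\le\frac{\|U-U'\|}{2C_2a^2}\quad\text{for all }U,U'.
$$
If $U\notin\mathcal U$ and $U'$ is a nearest point of $\mathcal U$, this bound and (10) give $\hat{\mathcal L}(U)-\hat{\mathcal L}(U')\ge\varepsilon(U)/2>0$. Finally, $\hat{\mathcal L}$ is constant on $\mathcal U$, because by (1) its value there depends only on the eigenvalues of the $M_{g_n}$. ∎

### A.4 Disconnected groups

*Proof of Proposition 4.1.* (1) Let $\mathcal G$ act through the regular representation of its finite group of components. The matrices are permutations, so $\mathcal L(I)=0$. The action on coordinates is transitive, so there are no nontrivial common blocks. The representation is reducible because it fixes the constant vector.

For $\mathbb Z_n$, every $U\in\mathcal U$ produces a block in which the generator rotates by $\pm2\pi/n$. By (1), this block has positive loss when $n=3$ or $n\ge5$.

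(2) In the proof of Lemma A.2, case (b), replace Kemperman's inequality by the Cauchy–Davenport inequality
$$
\mu(ST)\ge\min\{1,\mu(S)+\mu(T)-1/p\}.
$$
There are at most $a$ product sets, each with at most $n$ factors, so $\sum_kF(r_k)\le1+na/p$. Lemma A.3 therefore applies to $F-a/p$. For an untrapped $e_j$, it gives $\mathbb E\phi(R(V_ge_j))\le2/\pi+a/(2p)$, and hence $\delta_j\ge-a/(2p)$.

If $e_j$ is trapped, let $s(g)$ be the sign of $(V_g)_{jj}$. The spherical distance from $V_{gh}e_j$ to $s(g)s(h)e_j$ is less than $\pi/2$, so $s$ is a homomorphism. It is trivial because $p$ is odd, and the proof of Lemma A.6 then gives $\delta_j\ge0$. By (6),
$$
\min\mathcal L\ge\kappa(a-a_0)-a^2/(2p).
$$

For $U\in\mathcal U$, formula (1) gives
$$
\mathcal L(U)=(a-a_0)\Big(1-\frac1p\sum_{k=0}^{p-1}\frac1{1+\sin(\pi k/p)}\Big).
$$
The average here is a trapezoidal approximation to the mean of the convex function $1/(1+\sin x)$ on $[0,\pi]$. It is at least $2/\pi$ and tends to $2/\pi$. Both assertions follow. ∎

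### A.5 The pooled loss

*Proof of Proposition 4.2.* Put $T_j=\mathbb E\,V_ge_je_j^{\rm T}V_g^{\rm T}$. These matrices are positive semidefinite, have trace $1$, sum to $I$, and commute with all $V_g$. Therefore
$$
\bar V_{ij}=e_i^{\rm T}T_je_i=\operatorname{tr}(T_iT_j).
$$
So $\bar V$ is a doubly stochastic Gram matrix. Its eigenvalues lie in $[0,1]$, and $\mathcal L_{\rm bd}(\bar V)=a-\operatorname{tr}\bar V^2$.

For each real irreducible type $\rho$, let $d_\rho$ be its dimension, let $P_\rho$ be its isotypic projection, and put $t_{j\rho}=\operatorname{tr}(T_jP_\rho)\in[0,1]$. The eigenspaces of $T_j$ within this isotypic component are invariant, so each has dimension at least $d_\rho$. Hence
$$
\operatorname{tr}(T_j^2P_\rho)\le t_{j\rho}^2/d_\rho\le t_{j\rho}/d_\rho.
$$
Summing over $j$ and $\rho$,
$$
\operatorname{tr}\bar V^2\le\operatorname{tr}\bar V=\sum_j\operatorname{tr}T_j^2\le\sum_\rho\frac{\operatorname{tr}P_\rho}{d_\rho}=b.
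$$
By this chain, $\operatorname{tr}\bar V^2=b$ holds exactly when the eigenvalue $1$ of $\bar V$ has multiplicity $b$. That multiplicity is the number of connected components of the graph with weights $\bar V_{ij}$.

By continuity, $\bar V_{ij}=0$ if and only if $(V_g)_{ij}=0$ for every $g$. Equality thus means that the $V_g$ have $b$ common coordinate blocks. A decomposition into nonzero invariant subspaces has $b$ members precisely when all of them are irreducible, that is, when $U\in\mathcal U$. ∎
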